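# I2Q in One Inequality: A Simpler Proof of Convergence to the Optimal Joint Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Ideal independent Q-learning (I2Q), due to Jiang and Lu, lets cooperating agents learn without seeing each other's actions. Its main theorem says that, in a deterministic environment with a unique optimal joint policy, the agents converge to that policy. The known proof first computes each agent's limiting Q-function, and it imports an equivalence theorem for state-to-state values. We show that neither step is needed. Every policy in an agent's model is a joint policy with the same return, and the optimal joint policy is among them. So the best policy in the model is the agent's part of the joint optimum. This proves the theorem on ideal transition probabilities with one inequality, and the main theorem follows by one substitution. The hypotheses are unchanged. The proof also shows that only one modeled transition per state has to be ideal.

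## 1 Introduction

In fully decentralized multi-agent reinforcement learning, an agent sees the state, its own action and the shared reward. Its teammates keep changing their behavior, so the usual guarantee for Q-learning does not apply. Jiang and Lu [1] restore the guarantee by having each agent learn in a fixed model in which its teammates respond optimally. Their Theorem 1 shows that these *ideal transition probabilities* lead to the optimal joint policy. Their main result, Theorem 2, shows that in a deterministic environment an agent can build the model from the QSS-value, a value attached to pairs of consecutive states.

Their proof passes through two identities between the joint Q-function $Q$, the individual Q-function $Q_i$ and the QSS-value $Q^{\rm ss}$:

$$Q_i(s,a_i)=\max_{\boldsymbol a_{-i}}Q(s,a_i,\boldsymbol a_{-i}),\qquad \max_{s'}Q^{\rm ss}(s,s')=\max_{\boldsymbol a}Q(s,\boldsymbol a).\tag{1}$$

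The first is obtained by matching two Bellman operators. The second is a theorem of Edwards et al. [2].

We prove both theorems without using either identity. The idea is that **an agent's model is the joint problem with some joint actions deleted**. Deleting actions cannot change a unique optimum that survives the deletion. The only background needed is two textbook single-agent facts that [1] also uses: Q-learning converges, and the greedy policies are the optimal ones. We include proofs of the cases needed for the main theorem, so that it rests on no cited result.

## 2 Related Work

**Matching values.** The first identity in (1) goes back to Distributed Q-learning [3]. Best Possible Q-Learning [4, Lemmas 2.1–2.3] reaches it for a different operator, using an inductive upper bound and a contraction estimate, and then reads off the policy. Cassano and Sayed [5, Proposition 1] verify a Bellman equation for individual values when the teammates are frozen at an optimal policy. Later accounts of I2Q [6, 7] quote its guarantee from [1]. The proof in [1] is the simplest earlier one we know. We keep its order of argument, in which Theorem 2 is reduced to Theorem 1.

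**Restricting actions.** The principle we use is old. In team theory, an optimal policy is also optimal agent by agent (see [8]). Here the teammates may in addition react to the agent's action. Edwards et al. [2] treat QSS-learning as learning in a sub-MDP. Kant-Q [9] identifies the common policies of a symmetric game with the policies of an MDP on diagonal action profiles. Our contribution is to apply this principle to I2Q, where it replaces the computation of $Q_i$.

## 3 Method

We recall the single-agent facts, treat ideal transition probabilities, and then deduce the main theorem.

### 3.1 Preliminaries

An MDP has transition probabilities $P$, a bounded reward $r(s,s')$ and a discount factor $\gamma\in[0,1)$. As in [1], the spaces need not be finite and all maxima written are assumed to be attained. Measurability is understood when $P$ is not discrete. A terminal state, if there is one, is absorbing, with one action and zero reward.

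A policy $\pi$ maps states to actions, and $J^\pi(s)$ is its expected discounted return from $s$. Inequalities between returns hold at every state. A policy is *optimal* if its return is at least that of every policy. The *Q-function* is the bounded solution of

$$q(s,a)=\mathbb E_{P(s'|s,a)}\Big[r(s,s')+\gamma\max_{a'}q(s',a')\Big].\tag{2}$$

A policy $\pi$ is *greedy* for $q$ if $\pi(s)$ maximizes $q(s,\cdot)$ for every $s$.

Q-learning converges to $q$ in two standard senses. First, iterating (2) from any bounded function converges uniformly. Second, in a finite MDP, consider the updates

$$q_{t+1}(s,a)=(1-\alpha_t(s,a))\,q_t(s,a)+\alpha_t(s,a)\Big[r(s,s')+\gamma\max_{a'}q_t(s',a')\Big],\tag{3}$$

where $\alpha_t(s,a)\in[0,1]$ is chosen before a fresh $s'\sim P(\cdot|s,a)$ is drawn. Suppose that almost surely each entry has $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2\le C$ for a constant $C$. Then $q_t\to q$ almost surely [10, 11]. Appendix A proves the first statement and the deterministic case of the second.

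Following [1], we say that the learner *converges to the policy* $\pi$ if $\pi$ is the only greedy policy for $q$. In a finite MDP, the greedy policy for $q_t$ then almost surely equals $\pi$ for all large $t$, since only finitely many strict inequalities must hold.

**Lemma 1** (standard, see [12]). *Let $q$ be a bounded solution of (2). A policy is optimal if and only if it is greedy for $q$, and the optimal return is $v(s)=\max_a q(s,a)$.*

*Proof.* Along a trajectory of $\pi$, (2) gives $\mathbb E\,r(s_t,s_{t+1})=\mathbb E[q(s_t,a_t)-\gamma v(s_{t+1})]$. Multiply by $\gamma^t$ and sum:

$$J^\pi(s_0)=v(s_0)-\mathbb E\sum_{t\ge0}\gamma^t\big[v(s_t)-q(s_t,a_t)\big].$$

Every bracket is nonnegative. All vanish if $\pi$ is greedy, and the first is positive if $\pi$ is not greedy at $s_0$. $\square$

In particular, the MDP determines $v$, and hence $q$ by (2). The same sum shows that randomized and history-dependent policies do no better than $v$.

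The environment $M_{\rm env}$ is an MDP with joint actions $\boldsymbol a=(a_i,\boldsymbol a_{-i})\in\mathcal A_1\times\dots\times\mathcal A_N$, transition probabilities $P_{\rm env}$ and Q-function $Q$. We keep the standing assumption of [1]: **there is exactly one optimal joint policy** $\boldsymbol\pi^*=(\pi_i^*,\boldsymbol\pi_{-i}^*)$. By Lemma 1, this says that $\boldsymbol\pi^*(s)$ is the only maximizer of $Q(s,\cdot)$.

### 3.2 Ideal Transition Probabilities

Fix an agent $i$. A *completion* $\sigma$ assigns to each pair $(s,a_i)$ a joint action $\sigma(s,a_i)$ of the other agents. It defines a single-agent MDP $M_i$ with transition probabilities $P_{\rm env}(s'|s,a_i,\sigma(s,a_i))$ and the same reward and discount. Write $J_i$ for its returns and $Q_i$ for its Q-function. The transition probabilities are ***ideal*** [1] if

$$\sigma(s,a_i)\in\arg\max_{\boldsymbol a_{-i}}Q(s,a_i,\boldsymbol a_{-i})\quad\text{for all }s,a_i.\tag{4}$$

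Ties may be broken arbitrarily, and the environment may be stochastic.

**Theorem 1** ([1, Theorem 1]). *Q-learning on ideal transition probabilities converges to $\pi_i^*$.*

*Proof.* A policy $\mu$ in $M_i$ generates the same Markov chain as the joint policy $\hat\mu(s)=(\mu(s),\sigma(s,\mu(s)))$ in $M_{\rm env}$, so the two have the same return. For $\mu=\pi_i^*$ this joint policy is $\boldsymbol\pi^*$, by (4) and because $\boldsymbol\pi^*(s)$ is the only maximizer of $Q(s,\cdot)$.

Now let $\mu$ be greedy for $Q_i$. It is optimal in $M_i$ by Lemma 1, so

$$J^{\hat\mu}=J_i^{\mu}\ \ge\ J_i^{\pi_i^*}=J^{\boldsymbol\pi^*}.\tag{5}$$

Thus $\hat\mu$ is optimal. Uniqueness gives $\hat\mu=\boldsymbol\pi^*$, and so $\mu=\pi_i^*$. $\square$

### 3.3 I2Q

*Why does the QSS-value produce ideal transitions?* Let the environment be deterministic, with next state $T(s,\boldsymbol a)$. Let $\mathcal N(s)$ be the set of states $T(s,\boldsymbol a)$ as $\boldsymbol a$ varies, and $\mathcal N(s,a_i)$ the set of states $T(s,a_i,\boldsymbol a_{-i})$ as $\boldsymbol a_{-i}$ varies. The QSS-value [2] is the bounded solution of

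$$Q^{\rm ss}(s,s')=r(s,s')+\gamma\max_{s''\in\mathcal N(s')}Q^{\rm ss}(s',s''),\qquad s'\in\mathcal N(s).\tag{6}$$

This equation is the same for all agents, so we omit the agent index. I2Q gives agent $i$ a transition function

$$f_i(s,a_i)\in\arg\max_{s'\in\mathcal N(s,a_i)}Q^{\rm ss}(s,s'),\tag{7}$$

again with arbitrary tie-breaking.

**Theorem 2** (main theorem, [1, Theorem 2]). *Suppose the environment is deterministic and every agent $i$ runs Q-learning on $f_i$. Then every agent $i$ converges to $\pi_i^*$, so the team converges to $\boldsymbol\pi^*$.*

*Proof.* Substitute $s'=T(s,\boldsymbol a)$ and $s''=T(s',\boldsymbol a')$ in (6):

$$Q^{\rm ss}(s,T(s,\boldsymbol a))=r(s,s')+\gamma\max_{\boldsymbol a'}Q^{\rm ss}(s',T(s',\boldsymbol a')).$$

This is equation (2) for $M_{\rm env}$, so $Q^{\rm ss}(s,T(s,\boldsymbol a))=Q(s,\boldsymbol a)$. Since $f_i(s,a_i)\in\mathcal N(s,a_i)$, we can write $f_i(s,a_i)=T(s,a_i,\sigma(s,a_i))$ for some completion $\sigma$. Then (7) is exactly (4), and Theorem 1 applies to each agent. $\square$

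### 3.4 Assumptions

The proofs are now complete. We examine what they used.

*How much of the model must be ideal?* Condition (4) served only to keep $\boldsymbol\pi^*$ available in $M_i$. The same argument therefore gives more.

**Theorem 3.** *Agent $i$ converges to $\pi_i^*$ under any completion with $\sigma(s,\pi_i^*(s))=\boldsymbol\pi_{-i}^*(s)$ for all $s$. In a deterministic environment, it does so under any transition function $f$ with $f(s,a_i)\in\mathcal N(s,a_i)$ and $f(s,\pi_i^*(s))=T(s,\boldsymbol\pi^*(s))$ for all $s,a_i$.*

*Proof.* Such a completion turns $\pi_i^*$ into $\boldsymbol\pi^*$, so (5) and its conclusion hold unchanged. Each such $f$ is induced by such a completion. $\square$

Hence the QSS-value in (7) may be replaced by any estimate that ranks $T(s,\boldsymbol\pi^*(s))$ strictly first in each $\mathcal N(s)$.

*Is any information about values lost?* No: both identities in (1) follow afterwards. By Lemma 1 and (5), $\max_{a_i}Q_i(s,a_i)=J^{\boldsymbol\pi^*}(s)=\max_{\boldsymbol a}Q(s,\boldsymbol a)$. Putting this into (2) gives $Q_i(s,a_i)=Q(s,a_i,\sigma(s,a_i))$, which is the first identity when $\sigma$ satisfies (4). The second follows by maximizing $Q^{\rm ss}(s,T(s,\boldsymbol a))=Q(s,\boldsymbol a)$ over $\boldsymbol a$.

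Determinism is used only to pass from (7) to (4). Uniqueness cannot be dropped. If two agents with two actions each are paid 1 for matching and 0 otherwise, every action is greedy under ideal transitions, and the agents may mismatch.

## 4 Comparison

### 4.1 Matrix Games

A small game shows that our argument does not rely on (1) implicitly. Take the one-stage game of [13], in which agent 1 chooses a row and each joint action leads to its own terminal state:

$$\begin{pmatrix}8&-12&-12\\-12&0&0\\-12&0&0\end{pmatrix}.$$

An ideal completion gives $Q_1=(8,0,0)$, the row maxima. The completion that always plays column 1 gives $Q_1=(8,-12,-12)$. The first identity in (1) is now false, but (5) still applies and the agent chooses the optimal row. The completion that always plays column 2 deletes the optimum. It gives $Q_1=(-12,0,0)$, and the agent chooses wrongly.

### 4.2 Steps of the Two Proofs

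Both proofs use the facts of Section 3.1. In [1], Lemma 1 enters when $\boldsymbol\pi^*$ is identified with $\arg\max Q$, and convergence enters when Q-learning is identified with its fixed point. The remaining steps are as follows.

| Step | Proof in [1] | This proof |
|---|---|---|
| Determine $Q_i$ | Maximize the joint Bellman equation over $\boldsymbol a_{-i}$, move the maximum into the transition probabilities, match the operators, apply the contraction mapping theorem | Not needed |
| Determine the policy | Maximize over $a_i$, then argue by contradiction | Inequality (5) |
| Equivalence of QSS and Q | Imported from [2], which proves two inequalities using an inverse dynamics function | Not needed |
| Show that $f_i$ is ideal | Insert that equivalence between two Bellman equations, then compare maximizers | Substitute in (6), then compare maximizers |

## 5 Closing Remarks

I2Q finds the optimal joint policy because each agent's model contains only feasible transitions and retains the optimal ones. This observation proves the theorems of Jiang and Lu under their own hypotheses, without computing the values that the agents learn. Like the original theorems, ours concern Q-learning on a fixed model. They make no claim about the neural-network implementation or about partial observability.

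## A Proof of Single-Agent Convergence

These standard arguments are taken for granted in [1] and are included only for completeness.

**Exact iteration.** Let $Bq$ be the right side of (2), with a supremum in place of the maximum. Since $|\sup x-\sup y|\le\sup|x-y|$, we have $\|Bp-Bp'\|_\infty\le\gamma\|p-p'\|_\infty$. Successive differences of the iterates $B^tq_0$ therefore decay geometrically. So the iterates converge uniformly to a bounded fixed point of $B$. This also gives the existence of $Q^{\rm ss}$, because (6) is (2) for the MDP whose actions at $s$ are the states in $\mathcal N(s)$.

**Updates (3) in a finite deterministic MDP.** Put $d_t=|q_t-q|$ and $D_t=\|d_t\|_\infty$. By (2) and (3), each entry satisfies

$$d_{t+1}\le(1-\alpha_t)d_t+\alpha_t\gamma D_t .$$

Hence $D_t$ is nonincreasing, with some limit $L\ge0$. Fix $n$. Since $D_t\le D_n$ for $t\ge n$, induction gives

$$d_t\le\gamma D_n+D_n\prod_{k=n}^{t-1}(1-\alpha_k).$$

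The product tends to 0 because $\sum_k\alpha_k=\infty$. There are finitely many entries, so $L\le\gamma D_n$. Letting $n\to\infty$ gives $L\le\gamma L$, and so $L=0$. $\square$
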